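# A Short Regret Analysis of Double Spectral Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the $\tilde O(\sqrt T/\gamma^{11})$ regret bound of Brahmbhatt, Buzaglo, Druchyna and Hazan for Double Spectral Control. We write the comparator's closed-loop response as a product of two filters and project each factor onto one layer of the algorithm. A resolvent identity replaces the original hybrid argument, and one Taylor estimate supplies the required spectral approximation bounds. We also observe that the original comparator class, taken literally, is empty. Our proof makes no use of this fact and applies to a larger, nonempty class.

## 1 Introduction

Online control asks a learner to steer a dynamical system whose costs and disturbances are chosen by an adversary. In the partially observed linear model, the matrices $A,B,C$ are known and
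$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t,\qquad x_0=0.$$
The state $x_t\in\mathbb R^d$ and the disturbance $w_t$ are hidden. After seeing $y_t\in\mathbb R^p$, the learner plays $u_t\in\mathbb R^n$ and pays a convex cost $c_t(y_t,u_t)$.

**Regret against dynamical controllers.** Performance is measured against a class $\Pi$ of linear dynamical controllers (LDCs), run on the same costs and disturbances:
$$\mathrm{Regret}_T(\Pi)=\sum_{t=1}^Tc_t(y_t,u_t)-\inf_{\pi\in\Pi}\sum_{t=1}^Tc_t(y_t^\pi,u_t^\pi).$$

**Two layers of spectral filters.** A system with stability margin $\gamma$ remembers about $1/\gamma$ steps. Double Spectral Control (DSC) [1] compresses this history with two layers of convolutions, each using polylogarithmically many filters. The main theorem of [1] bounds its regret against diagonalizably stable LDCs by $\tilde O(\sqrt T/\gamma^{11})$. We reprove that theorem.

### 1.1 Our Contributions

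**A proof by factorization.** The original proof passes through a chain of intermediate controllers and compares trajectories and costs at each link. We construct the final controller directly and bound its error with one algebraic identity. No result from control, online learning or Hankel theory is used as a black box.

| Step | Analysis in [1] | This paper |
|---|---|---|
| Perturbing the feedback law | $T+2$ hybrid policies | Resolvent identity |
| Obtaining the second layer | Separate analysis of a lifted control problem | The lemma used for the first layer |
| Cost comparisons in the approximation | Three | One |
| Spectral estimates | Imported from [2] | Proved from one Taylor bound |

**A nonempty comparator class.** One condition in [1] asks for a well-conditioned real diagonalization of a long block companion matrix. No such diagonalization exists (Proposition C.1). We replace the condition by a consequence that concerns only input-output behavior. The resulting class is nonempty for every system satisfying our assumptions.

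### 1.2 Related Work

**Spectral control.** The closest work is [1], which builds on the fully observed case [2]. The algorithm and its parameters come from [1], as does the idea of using one layer for the controller and one for the feedback loop. Chang [3] extends [2] to distributed control, and Xu [4] combines its filters with counterfactual tracking. Both assume full observation. We know of no other proof of the DSC bound.

**Partial observation.** Expressing controls through the zero-input observations is a form of the Youla parametrization [5]. Simchowitz, Singh and Hazan [6] brought it to online control, together with the norm on impulse responses that we use. The resolvent identity is a standard tool of robust control.

**Spectral filtering.** Hankel filters and their fourth-root scaling are due to Hazan, Singh and Zhang [7], who obtain eigenvalue decay from the rational approximation bounds of Beckermann and Townsend [8]. We instead use geometric subdivision and Taylor expansion, a classical device applied to Hankel matrices in [9, 10]. Our coefficient bound is an interpolation argument of Landau–Kolmogorov type.

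**Online convex optimization.** The learning step follows the usual analysis of online gradient descent [11] with memory [12, 13].

### 1.3 Paper Structure

- Section 2 describes the factorization and recalls the algorithm.
- Section 3 gives the assumptions and comparator classes.
- Section 4 derives the theorem from three lemmas.
- Appendices A and B prove those lemmas.
- Appendix C discusses the original comparator class and is not needed for Theorem 4.1.

## 2 Our Method

A *filter* is a formal series $F=\sum_{j\ge0}F_jz^j$ with matrix or scalar coefficients. It acts on signals, which vanish at negative times, by $(Fv)_t=\sum_jF_jv_{t-j}$. Multiplication of series corresponds to composition. The norm $\|F\|_1=\sum_j\|F_j\|$ satisfies
$$\|FF'\|_1\le\|F\|_1\|F'\|_1,\qquad \sup_t\|(Fv)_t\|\le\|F\|_1\sup_t\|v_t\|.$$

Let $y^{\rm nat}$ be the observations under zero control. Any control sequence produces
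$$y=y^{\rm nat}+Pu,\qquad P=\sum_{j\ge1}CA^{j-1}Bz^j.\tag{1}$$
An LDC $\pi$ starts at $s_0=0$, updates $s_{t+1}=A_\pi s_t+B_\pi y_t$, and plays $u_t=C_\pi s_t$. Thus $u^\pi=Ky^\pi$, where $K=\sum_{j\ge1}C_\pi A_\pi^{j-1}B_\pi z^j$. Substituting (1) gives
$$u^\pi=SK\,y^{\rm nat},\qquad S=(I-KP)^{-1}.\tag{2}$$
The inverse exists as a formal series because $P$ has no constant term. The first layer of DSC will approximate $K$, and the second will approximate $S$.

Let $H_m$ be the Hankel matrix with entries $(1-\gamma)^{i+j+1}/(i+j+1)$ for $0\le i,j\le m$. Its order matches a window of $m+1$ samples, as in [1, Definition A.1]. We identify a vector $\phi\in\mathbb R^{m+1}$ with the polynomial, or scalar filter, having those coefficients. Then
$$\phi^\top H_m\phi=\int_0^{1-\gamma}\phi(\alpha)^2\,d\alpha.\tag{3}$$
Write $\sigma_0\ge\dots\ge\sigma_m>0$ for the eigenvalues and $\phi_i=\sum_j\phi_{ij}z^j$ for orthonormal eigenvectors. The projection of a filter onto the top $k$ eigenvectors is
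$$[F]_{m,k}=\sum_{i<k}F^{(i)}\sigma_i^{1/4}\phi_i,\qquad F^{(i)}=\sigma_i^{-1/4}\sum_{j=0}^m\phi_{ij}F_j.$$
Throughout, indices beyond the last eigenvector are omitted. By orthonormality, $[F]_{m,m+1}=\sum_{j\le m}F_jz^j$.

### 2.1 Algorithm Overview

Let $(\lambda_i,\varphi_i)$ be the eigenpairs of $H_{\tilde m}$, also indexed from zero. The two layers consist of the scalar filters
$$\Phi=\{1\}\cup\{\sigma_l^{1/4}\phi_l:l\le h\},\qquad \Psi=\{1\}\cup\{\lambda_i^{1/4}\varphi_i:i<\tilde h\}.$$
Stack the vectors $(\psi\chi\,y^{\rm nat})_t$, for $\psi\in\Psi$ and $\chi\in\Phi$, into a feature vector $f_t$. A parameter $M$ is a row of $n\times p$ blocks $M_{\psi\chi}$. It defines
$$u_t(M)=Mf_t,\qquad y(M)=y^{\rm nat}+Pu(M),\qquad \ell_t(M)=c_t(y_t(M),u_t(M)).$$
Since $f_0=0$, we may start at round one.

> **Algorithm 1 (DSC [1]).** Start from any $M^1\in\mathcal K$. For $t=1,\dots,T$:
> 1. Observe $y_t$, recover $y_t^{\rm nat}$ from (1), and form $f_t$.
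> 2. Play $u_t=M^tf_t$.
> 3. Let $M^{t+1}$ be the Euclidean projection of $M^t-\eta\nabla\ell_t(M^t)$ onto $\mathcal K$.

## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural unless a base is shown.

The notation $O(\cdot)$ hides absolute constants. The notation $\lesssim$ also allows dependence on the problem constants $\kappa,\kappa_B,\kappa_C,W,G,n,d$. The symbols $\tilde O$ and $\tilde\Theta$ additionally hide powers of $\log(T/\gamma)$.

### 3.2 Setting

As in [1], we take $\kappa,\kappa_B,\kappa_C,W,G\ge1$ and $0<\gamma\le2/3$.

**Assumption 3.1.** For all $j$ and $t$, we have $\|A^j\|\le\kappa(1-\gamma)^j$, $\|B\|\le\kappa_B$, $\|C\|\le\kappa_C$ and $\|w_t\|\le W$.

**Assumption 3.2.** Each $c_t$ is convex, and $\|\nabla_yc_t\|,\|\nabla_uc_t\|\le GD$ on the region $\|y\|,\|u\|\le D$, for every $D\ge1$.

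Call a matrix *$(\kappa,\gamma)$-diagonalizable* if it equals $Q\Lambda Q^{-1}$, where $\|Q\|,\|Q^{-1}\|\le\kappa$ and $\Lambda$ is diagonal with entries in $[0,1-\gamma]$.

For an LDC, put $\hat K=[K]_{m,h+1}$. Under the feedback $u=\hat Ky$, the stacked state $(x_t,\dots,x_{t-m})$ has transition matrix
$$\mathcal A_{CL}=\begin{bmatrix}A&0&\cdots&0\\ I&0&\cdots&0\\ &\ddots&\ddots&\vdots\\ 0&&I&0\end{bmatrix}+\tilde BN,\qquad \tilde B=\begin{bmatrix}B\\0\\ \vdots\\0\end{bmatrix},\qquad N=[\hat K_0C\ \cdots\ \hat K_mC].$$

**Definition 3.3** ([1, Definition 3.4]). The class $\mathcal S$ consists of the LDCs for which:

1. $A_\pi$ is $(\kappa,\gamma)$-diagonalizable.
2. $\|B_\pi\|,\|C_\pi\|\le\kappa$.
3. The matrix $\mathcal A=\begin{bmatrix}A&BC_\pi\\B_\pi C&A_\pi\end{bmatrix}$ satisfies $\|\mathcal A^j\|\le\kappa^2(1-\gamma)^j$ for all $j$.
4. $\mathcal A_{CL}$ is $(\kappa,\gamma)$-diagonalizable.

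The appendix of [1] drops the controller's one-step delay when it forms $K$ and $\hat K$. Remark C.2 covers that convention too.

**Definition 3.4.** A filter is *modal with weight $b$* if it equals $\sum_{j\ge1}U\Lambda^{j-1}Vz^j$, where $\|U\|\|V\|\le b$ and $\Lambda$ is diagonal with entries in $[0,1-\gamma]$. The class $\mathcal S^+$ consists of the LDCs that satisfy conditions 1–3 and for which, with either $K'=K$ or $K'=\hat K$,
$$E=(I-K'P)^{-1}-I\quad\text{is modal with weight }\kappa^6\kappa_B\kappa_C/\sqrt\gamma.$$

A modal filter of weight $b$ has $\|F\|_1\le b/\gamma$. Conditions 1 and 2 make $K$ modal with weight $\kappa^4$.

**Definition 3.5** ([1, Definition 3.7]). The domain $\mathcal K$ consists of all $M$ with $\|M\|\le\mathcal R_M$ and $\|y_t(M)\|,\|u_t(M)\|\le\mathcal R$ for $t\le T$, where
$$\mathcal R=\frac{4096\kappa^{24}\kappa_B\kappa_C^2Wh^4}{\gamma^4}\log^{1/2}\frac2\gamma,\qquad \mathcal R_M=\frac{128\kappa^{16}\kappa_B\kappa_C\sqrt{h^5\tilde h}}{\gamma^{5/2}}\log^{1/4}\frac2\gamma.$$

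The trajectory constraints may be imposed for the realized disturbances or for all admissible ones. The proof is the same, because the comparator we construct does not depend on the disturbances.

Under an LDC, the pair $(x_t,s_t)$ has transition matrix $\mathcal A$ and is driven by $(w_t,0)$. Summing geometric series therefore gives, for $\pi\in\mathcal S^+$,
$$\|y_t^{\rm nat}\|,\ \|y_t^\pi\|,\ \|u_t^\pi\|\le\frac{\kappa^3\kappa_CW}{\gamma}\le\frac{\mathcal R}2.\tag{4}$$
In particular, $0\in\mathcal K$. Likewise,
$$\sum_{j\ge1}j^a\|P_j\|\lesssim\gamma^{-1-a}\qquad\text{for }a=0,\tfrac12,1,\tag{5}$$
where the middle case follows from the other two by Cauchy–Schwarz.

## 4 Main Result and Analysis Overview

**Theorem 4.1 (Main Theorem).** Under Assumptions 3.1 and 3.2, for every $T\ge2$, Algorithm 1 satisfies
$$\mathrm{Regret}_T(\mathcal S)\le\mathrm{Regret}_T(\mathcal S^+)\le\tilde O\!\left(\frac{\sqrt T}{\gamma^{21/2}}\right)\le\tilde O\!\left(\frac{\sqrt T}{\gamma^{11}}\right)$$
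when run with the domain $\mathcal K$ and the inputs of [1, Theorem 4.1]:

1. $m=\big\lceil\gamma^{-1}\log(C_1T^{3/2}\gamma^{-3})\big\rceil$,
2. $h=\big\lceil2\log T\,\log\big(C_2\sqrt m\,\gamma^{-2}T^{3/2}\log T\log^{1/4}(2/\gamma)\big)\big\rceil$,
3. $\tilde m=\big\lceil\gamma^{-1}\log\big(C_3h^{19/2}\gamma^{-12}\sqrt T\log^{5/4}(2/\gamma)\big)\big\rceil$,
4. $\tilde h=\big\lceil2\log T\,\log\big(C_4h^{21/2}\sqrt{\tilde m}\,\gamma^{-23/2}\sqrt T\log T\log^{3/2}(2/\gamma)\big)\big\rceil$,
5. $\eta=C_5^{-1}\sqrt{\gamma^7/(h^5\tilde h\,m\tilde m\,T)}$.

Here $C_0\ge1$ is any absolute constant, and
$$C_1=C_0G\kappa^{13}\kappa_B\kappa_C^4W^2,\qquad C_2=C_0G\kappa^{13}\kappa_B^2\kappa_C^5W^2d,$$
$$C_3=C_0G\kappa^{56}\kappa_B^3\kappa_C^5W^2,\qquad C_4=C_3d,\qquad C_5=1024G\kappa^{12}\kappa_B\kappa_C^3W^2.$$

The statement in [1] omits the factor $T$ from item 5. This is a misprint: its proof [1, Appendix B.3] uses item 5 divided by $\log^{3/4}(2/\gamma)$. Our argument applies with or without that logarithm. The exponent $21/2$ is also implicit in the estimates of [1], so we claim no improvement in the rate.

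The inputs have the orders
$$h,\tilde h=\tilde\Theta(1),\quad m,\tilde m=\tilde\Theta(\gamma^{-1}),\quad \mathcal R=\tilde O(\gamma^{-4}),\quad \mathcal R_M=\tilde O(\gamma^{-5/2}),\quad \eta=\tilde\Theta(\gamma^{9/2}/\sqrt T).\tag{6}$$

We need three lemmas. The first two are proved in Appendix A and the third in Appendix B.

**Lemma 4.2 (Comparator class).** The class $\mathcal S^+$ contains $\mathcal S$. It also contains the zero controller, and every LDC satisfying conditions 1 and 2 whose closed-loop matrix $\mathcal A$ is $(\kappa,\gamma)$-diagonalizable.

For a nonzero example, take the scalars $A=A_\pi=a$, $B=C=1$ and $B_\pi=C_\pi=\beta$, with $0<\beta\le a$ and $a+\beta\le1-\gamma$. Then $\mathcal A$ is symmetric with eigenvalues $a\pm\beta$.

**Lemma 4.3 (Approximation).** For every $\pi\in\mathcal S^+$ there is $M^*\in\mathcal K$ such that, for all $t$,
$$\|y_t(M^*)-y_t^\pi\|+\|u_t(M^*)-u_t^\pi\|\lesssim\frac1{\gamma^{9/2}\sqrt T}.\tag{7}$$

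**Lemma 4.4 (Learning).** For every step size $\eta>0$ and every $M\in\mathcal K$,
$$\sum_{t=1}^T\big(c_t(y_t,u_t)-\ell_t(M)\big)\le\tilde O\!\left(\frac1{\eta\gamma^5}+\frac{\eta T}{\gamma^{15}}\right).$$

*Proof of Theorem 4.1.* The first inequality follows from Lemma 4.2. Fix $\pi\in\mathcal S^+$ and take $M^*$ from Lemma 4.3. The observations and controls of both have norm at most $\mathcal R$, so the cost gradients between them are bounded by $G\mathcal R$. By (6) and (7),
$$\sum_{t=1}^T\big(\ell_t(M^*)-c_t(y_t^\pi,u_t^\pi)\big)\le\tilde O(\gamma^{-17/2}\sqrt T).$$
Add Lemma 4.4 with $M=M^*$. By (6), its right side is $\tilde O(\gamma^{-21/2}\sqrt T)$. Every estimate holds for each realized sequence of costs and disturbances, so the adversary may be adaptive. ∎

## 5 Conclusions

The two layers of DSC correspond to the two factors of the response $SK$. Its regret bound follows by applying one projection lemma to each factor and then analyzing gradient descent. Neither controllability nor the zero-policy assumption of [1] is needed.

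### 5.1 Limitations

We still require known dynamics and real nonnegative modes in $K$ and $E$. We keep the original tuning and do not optimize the power of $\gamma$. The running time, which [1] treats in a separate corollary, is not revisited.

## Appendix A. Approximation Results

### A.1 Projecting a modal filter

**Lemma A.1.** Suppose that
$$T\ge(2/\gamma)^5,\qquad m\ge\gamma^{-1}\log(\sqrt T/\gamma^3),\qquad k\ge2\log T\,\log(\sqrt{mT}/\gamma^2).$$
Every modal filter $F$ of weight $b$ then satisfies
$$\max_i\|F^{(i)}\|=O(b/\gamma),\qquad \|F-[F]_{m,k}\|_1=O(b\gamma^2/\sqrt T).$$

*Proof.* Let $\phi$ be a unit vector, let $0\le\alpha<1$, and put $r=1-\alpha$. The coefficients of $\phi(z)$ are dominated in absolute value by those of $1/(1-z)$. Since $r/(1-\alpha-rs)=1/(1-s)$, it follows that
$$r\,\phi(\alpha+rs)=\sum_la_ls^l\qquad\text{with }|a_l|\le1.\tag{8}$$

*Coefficients.* Apply (8) to $\phi_i$ at a point $\alpha\in[0,1-\gamma]$, and let $0<\rho\le1/6$. The interval $[0,1-\gamma]$ has length at least $1/3$, so it contains $\alpha\pm r\rho$ for at least one choice of sign. For that sign, (3) shows that $s\mapsto r\phi_i(\alpha\pm r\rho s)$ has $L^2[0,1]$ norm at most $\sqrt{\sigma_i/\rho}$. Its terms of degree three and higher contribute at most $2\rho^3$. All norms on quadratic polynomials are equivalent, so
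$$|a_0|+\rho|a_1|=O\big(\sqrt{\sigma_i/\rho}+\rho^3\big).$$
If $\sigma_i\le1$, choose $\rho=\sigma_i^{1/6}/6$. Otherwise use $|a_l|\le1$. In both cases,
$$|a_0|,\ |a_1|=O(\sigma_i^{1/4}).\tag{9}$$
Thus $|\phi_i'(\alpha)|=O\big(\sigma_i^{1/4}(1-\alpha)^{-2}\big)$ on $[0,1-\gamma]$. Averaging gives
$$\Big|\sum_{j=1}^m\phi_{ij}\alpha^{j-1}\Big|=\Big|\int_0^1\phi_i'(\alpha s)\,ds\Big|=O\Big(\frac{\sigma_i^{1/4}}{1-\alpha}\Big).$$
Now $F^{(i)}=\sigma_i^{-1/4}U\big(\sum_{j=1}^m\phi_{ij}\Lambda^{j-1}\big)V$. Applying the last bound to each diagonal entry of $\Lambda$ proves the first claim.

*Eigenvalues.* Let $J=\lceil\log_2(1/\gamma)\rceil$, $q=\lfloor i/J\rfloor$ and $\alpha_j=1-2^{-j}$. Vanishing to order $q$ at each of $\alpha_0,\dots,\alpha_{J-1}$ imposes $Jq\le i$ linear conditions. Some unit vector $\phi$ in the span of $\phi_0,\dots,\phi_i$ satisfies them all.

For $j<J$, applying (8) at $\alpha_j$ with $0\le s\le1/2$ gives
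$$|\phi|\le2^j\sum_{l\ge q}2^{-l}\le2^{J-q}\qquad\text{on }[\alpha_j,\alpha_{j+1}].$$
These intervals cover $[0,1-\gamma]$. By (3), $\sigma_i\le\phi^\top H_m\phi\le4^{J-q}$. Since $2^J\le2/\gamma$,
$$\sigma_i^{1/4}\le2\gamma^{-1/2}\,2^{-i/(2J)}.$$

*Error.* Truncating $F$ after degree $m$ costs at most $b(1-\gamma)^m/\gamma\le b\gamma^2/\sqrt T$. Since $\|\phi_i\|_1\le\sqrt{m+1}$, discarding the eigenvectors with $i\ge k$ costs at most
$$\sqrt{m+1}\sum_{i\ge k}\|F^{(i)}\|\sigma_i^{1/4}=O\big(b\sqrt m\,\gamma^{-3/2}J\,2^{-k/(2J)}\big).$$
We have $J=O(\gamma^{-1/2})$. We also have $J\le\frac15\log_2T$, and hence
$$2^{-k/(2J)}\le(\sqrt{mT}/\gamma^2)^{-5(\log2)^2}\le\frac{\gamma^4}{mT},$$
because $5(\log2)^2>2$. The discarded eigenvectors therefore cost $O(b\gamma^2/T)$. ∎

### A.2 Closing the loop

Run the noiseless system with $u=K'y+v$, where $v$ is an external input. Since $y=Pu$, the map from $v$ to $u$ is $(I-K'P)^{-1}$. Reading the same map from the state equations, for $K'=K$ and for $K'=\hat K$, gives
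$$S=I+\sum_{j\ge1}[0\ \ C_\pi]\,\mathcal A^{j-1}\begin{bmatrix}B\\0\end{bmatrix}z^j,\qquad (I-\hat KP)^{-1}=I+\sum_{j\ge1}N\mathcal A_{CL}^{j-1}\tilde Bz^j.\tag{10}$$
In particular, conditions 2 and 3 imply $\|S\|_1\lesssim1/\gamma$.

*Proof of Lemma 4.2.* The row $[\hat K_0\cdots\hat K_m]$ equals $[K_0\cdots K_m]$ times the orthogonal projection $\sum_{i\le h}\phi_i\phi_i^\top\otimes I_p$. Hence
$$\|N\|\le\kappa_C\Big(\sum_j\|K_j\|^2\Big)^{1/2}\le\kappa_C\kappa^4/\sqrt\gamma.$$
For $\pi\in\mathcal S$, take $K'=\hat K$. Diagonalizing $\mathcal A_{CL}$ in (10) shows that $E$ is modal with weight $\kappa^2\kappa_B\|N\|$, as required.

If instead $\mathcal A$ is $(\kappa,\gamma)$-diagonalizable, then condition 3 holds, and $K'=K$ gives weight $\kappa^3\kappa_B$. The zero controller satisfies conditions 1–3 and has $E=0$. ∎

*Proof of Lemma 4.3.* Let $T_0\ge32$ be a threshold, fixed below, that depends only on the problem constants. If $T<T_0\gamma^{-5}$, take $M^*=0$. By (4), the left side of (7) is $\lesssim1/\gamma\lesssim\gamma^{-7/2}/\sqrt T$, which suffices.

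Now let $T\ge T_0\gamma^{-5}$. Both pairs $(m,h+1)$ and $(\tilde m,\tilde h)$ satisfy the hypotheses of Lemma A.1. Take $K'$ and $E$ from Definition 3.4, and put $\hat E=[E]_{\tilde m,\tilde h}$. Expanding the product
$$(I+\hat E)\hat K=\Big(I+\sum_{i<\tilde h}E^{(i)}\lambda_i^{1/4}\varphi_i\Big)\Big(\sum_{l\le h}K^{(l)}\sigma_l^{1/4}\phi_l\Big)$$
exhibits a parameter $M^*$ with $u(M^*)=(I+\hat E)\hat K\,y^{\rm nat}$. Its blocks are $K^{(l)}$, $E^{(i)}K^{(l)}$ and zero.

*Accuracy.* The resolvent identity gives $S-(I+E)=S(K-K')P(I+E)$. Therefore
$$SK-(I+\hat E)\hat K=S(K-\hat K)+S(K-K')P(I+E)\hat K+(E-\hat E)\hat K.\tag{11}$$
Put $\varepsilon=\gamma^2/\sqrt T$. Lemma A.1 gives
$$\|K-K'\|_1\le\|K-\hat K\|_1\lesssim\varepsilon,\qquad \|E-\hat E\|_1\lesssim\varepsilon\gamma^{-1/2}.$$
Also, $\|S\|_1,\|P\|_1,\|\hat K\|_1\lesssim\gamma^{-1}$ and $\|I+E\|_1\lesssim\gamma^{-3/2}$. So the filter in (11) has norm $\lesssim\varepsilon\gamma^{-9/2}$.

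By (2), applying this filter to $y^{\rm nat}$ gives $u^\pi-u(M^*)$. By (1), applying $P$ to the result gives $y^\pi-y(M^*)$. Each step costs a factor $\lesssim1/\gamma$, by (4) and (5). This proves (7), with a constant independent of $T_0$.

*Feasibility.* The error in (7) is $\lesssim\gamma^{-2}/\sqrt{T_0}$, which is at most $\mathcal R/2$ for large $T_0$. Together with (4), this gives the trajectory constraints of $\mathcal K$.

By Lemma A.1, each of the $O(h\tilde h)$ blocks of $M^*$ has norm $O(\kappa^{10}\kappa_B\kappa_C\gamma^{-5/2})$. Thus
$$\|M^*\|=O\big(\sqrt{h\tilde h}\,\kappa^{10}\kappa_B\kappa_C\gamma^{-5/2}\big)=O(\mathcal R_M/h^2).$$
Since $h\ge\log T_0$, this is at most $\mathcal R_M$ for large $T_0$. Hence $M^*\in\mathcal K$. ∎

Because $\|M^*\|_F\le\sqrt n\|M^*\|$, a larger $T_0$ also covers the case where Definition 3.5 is read with the Frobenius norm.

## Appendix B. Learning Results

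*Proof of Lemma 4.4.* The maps $y_t(M)$ and $u_t(M)$ are affine. Hence $\ell_t$ is convex, and $\mathcal K$ is closed and convex. The Frobenius diameter of $\mathcal K$ is at most $2\sqrt n\,\mathcal R_M$.

*Gradients.* Both Hankel matrices have trace at most $\log(1/\gamma)$. By (6) and Cauchy–Schwarz, every filter in $\Phi\cup\Psi$ has norm $\|\cdot\|_1=\tilde O(\gamma^{-1/2})$. Then (4) gives $\|f_t\|=\tilde O(\gamma^{-2})$. For $g_t=\nabla\ell_t(M^t)$, the chain rule gives
$$\|g_t\|_F\le L:=G\mathcal R(1+\|P\|_1)\max_{s\le T}\|f_s\|=\tilde O(\gamma^{-7}).$$
It also gives $\langle g_t,M-M'\rangle\le4G\mathcal R^2$ for all $M,M'\in\mathcal K$, since their observations and their controls each differ by at most $2\mathcal R$.

*Descent.* For $M\in\mathcal K$, the projection satisfies $\langle M^t-\eta g_t-M^{t+1},M-M^{t+1}\rangle\le0$. Equivalently,
$$\|M^{t+1}-M\|_F^2+\|M^{t+1}-M^t\|_F^2\le\|M^t-M\|_F^2+2\eta\langle g_t,M-M^{t+1}\rangle.\tag{12}$$
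Combine this with $2\eta\langle g_t,M^t-M^{t+1}\rangle\le\eta^2L^2+\|M^{t+1}-M^t\|_F^2$ and sum over $t$. By convexity,
$$\sum_{t=1}^T\big(\ell_t(M^t)-\ell_t(M)\big)\le\frac{2n\mathcal R_M^2}{\eta}+\frac{\eta L^2T}2=\tilde O\Big(\frac1{\eta\gamma^5}+\frac{\eta T}{\gamma^{14}}\Big).\tag{13}$$

*Memory.* The iterates obey two movement bounds:
$$\|M^t-M^{t-j}\|_F\le j\eta L,\qquad \|M^t-M^{t-j}\|_F^2\le8j\eta G\mathcal R^2.$$
The first holds because projection is nonexpansive. The second follows by summing (12) over rounds $t-j,\dots,t-1$ with $M=M^{t-j}$.

We have $u_t=u_t(M^t)$, while (1) gives
$$\Delta_t:=\|y_t-y_t(M^t)\|\le\sum_{j=1}^{t-1}\|P_j\|\,\|M^t-M^{t-j}\|_F\,\|f_{t-j}\|.$$
By (5), the first movement bound yields $\Delta_t=\tilde O(\eta\gamma^{-11})$, and the second yields $\Delta_t^2=\tilde O(\eta\gamma^{-15})$. The actual observation may lie outside the ball of radius $\mathcal R$, so we apply Assumption 3.2 with $D=\mathcal R+\Delta_t$:
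$$c_t(y_t,u_t)-\ell_t(M^t)\le G(\mathcal R+\Delta_t)\Delta_t=\tilde O(\eta\gamma^{-15}).$$
Sum over $t$ and add (13). ∎

## Appendix C. The Original Comparator Class

The following observation explains why we work with $\mathcal S^+$. It reflects the exponential ill-conditioning of real Vandermonde matrices [14].

**Proposition C.1.** For any block row $N$, if $\mathcal A_{CL}$ is $(\kappa,\gamma)$-diagonalizable, then $2^m\le\kappa^2$. Consequently, $\mathcal S$ is empty for the value of $m$ in Theorem 4.1.

*Proof.* The matrix $\mathcal A_{CL}-\frac12I$ has identity blocks on its subdiagonal and zero blocks below them. The bottom-left block of its $m$-th power is therefore $I$. Hence
$$1\le\|(\mathcal A_{CL}-\tfrac12I)^m\|\le\kappa^2\|\Lambda-\tfrac12I\|^m\le\kappa^22^{-m}.$$
But the prescribed memory satisfies $m>13\log\kappa\ge2\log_2\kappa$. ∎

**Remark C.2 (The controller's delay).** Definition 3.4 of [1] sets $u_t=C_\pi s_t$, as we do. Its appendix instead computes with $K=\sum_{j\ge0}C_\pi A_\pi^jB_\pi z^j$, which corresponds to $u_t=C_\pi s_{t+1}$. Our proof covers this convention as well, with $\mathcal A$ taken to be the closed-loop matrix of that controller. There are two changes:

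- Lemma A.1 is applied to $\sum_{j\ge0}U\Lambda^jVz^j$. The scalar to be bounded becomes $\phi_i(\alpha)=a_0/r$, and (9) gives the same bound for it.
- The readout $[0\ \ C_\pi]$ becomes $[C_\pi B_\pi C\ \ \ C_\pi A_\pi]$, of norm at most $2\kappa^3\kappa_C$. This changes only constants, and the bound $\mathcal R/2$ in (4) still holds.

Proposition C.1 holds for every $N$, so the class $\mathcal S$ does not depend on which convention is used in condition 4.
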